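# Two Models at a Time: A Short Proof of the Approximate MDL Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum Description Length (MDL) predicts with a model that minimizes $\lambda\cdot L(\text{model})+L(\text{data}\mid\text{model})$ on the data seen so far. Li, Mao, Teng, and Yang (2026) proved that this rule tolerates any additive optimization slack $C$. For $\lambda\ge1$, its cumulative expected squared prediction error is at most $336\,\lambda 2^{C/\lambda}w_\mu^{-1}$, where $w_\mu$ is the prior weight of the true environment. Their proof combines an affinity argument, a stopping-time argument, and the exact-MDL theorem of Poland and Hutter. We give a half-page, self-contained proof that needs none of these and lowers the constant from 336 to 8. The idea is to mix each false model with the true environment alone, weighted so that the false model holds at least half of the posterior whenever MDL may select it. The resulting bound is also tight, up to an absolute constant, for every prior.

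## 1 Introduction

The MDL principle prefers the model that gives the shortest joint description of itself and the data (Rissanen, 1978). For sequential prediction over a countable class, its natural competitor is the Bayesian mixture, which averages over all models. The mixture is easy to analyze: one telescoping sum bounds its cumulative squared error (Solomonoff, 1978).

The known analyses of MDL are much longer, because the selected model can change at every step. Poland and Hutter (2005) handle exact minimization by passing through two auxiliary predictors. Li et al. (2026) handle approximate minimization by building two further arguments around that theorem. This raises a question:

*Is the telescoping sum for Bayesian mixtures already enough to prove the guarantee for approximate MDL?*

### 1.1 Our contributions

We show that it is, provided that it is applied to two models at a time.

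Let $\mathcal M$ be a countable class of probability measures on $\mathcal X^\infty$ with prior weights $w_\nu$, and let $\mu\in\mathcal M$ generate the data. For $\lambda>0$, the score of $\nu$ on a history $x$ is

$$L_{\lambda,w}(\nu;x):=\lambda\log_2\frac1{w_\nu}+\log_2\frac1{\nu(x)}.$$

Given a slack $C\ge0$, call $\nu$ *admissible at $x$* if

$$L_{\lambda,w}(\nu;x)\le\inf_{\eta\in\mathcal M}L_{\lambda,w}(\eta;x)+C. \tag{1}$$

An *approximate MDL predictor* $\tilde\rho^+$ picks, at each time $t$, any model $\tilde\rho_t^+$ admissible at $x_{<t}$ and predicts with $\tilde\rho_t^+(\cdot\mid x_{<t})$. Our bounds are expressed through the numbers

$$r_\nu:=2^C\left(\frac{w_\nu}{w_\mu}\right)^{\lambda}. \tag{2}$$

**Summary of main results.**

- *A Short Proof of Robustness*: The cumulative expected squared error is at most $8\sum_{\nu\ne\mu}\ln(1+r_\nu)$. For $\lambda\ge1$, this is at most $8\lambda2^{C/\lambda}(w_\mu^{-1}-1)$ (Theorem 3.1). This gives the main theorem of Li et al. (2026, Theorem 3.1) under the same hypotheses, with a smaller constant.
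- *Sharpness for Every Prior*: For any weights, some class carrying them admits error at least $\frac12\sum_{\nu\ne\mu}\ln(1+r_\nu)$ (Proposition 3.1). This complement plays no part in the proof of Theorem 3.1.

The table compares the two proofs of the upper bound.

| **Ingredient** | **Li et al. (2026)** | **This paper** |
|---|---|---|
| Quantity that telescopes | Power of a likelihood ratio, tuned to $\lambda$ | Logarithm of a likelihood ratio |
| Cases | Two, according to model weight | One |
| Optional stopping and Fatou's lemma | Used | Not used |
| Exact-MDL loss theorem | Used as a black box | Follows as a special case |
| Stated constant | $16\cdot21=336$ | $8$ |

### 1.2 Related work

The closest work is Li et al. (2026). We keep their opening move, which splits the error by selected model and compares that model's score with the score of $\mu$. Hutter (2009) uses a similar pairwise comparison for exact MDL. Li et al. then prove two bounds on the contribution of $\nu$. One has order $r_\nu^\alpha$ for $0<\alpha<1$ (their Lemma A.2). The other has order $r_\nu$ (their Lemma A.3) and rests on the $21w_\mu^{-1}$ bound of Poland and Hutter (2005). Since $\ln(1+r)\le r^\alpha/\alpha$ for all $\alpha\in(0,1]$, our single estimate contains both up to an absolute constant. Their negative results for the universal class are separate statements, which we do not reprove.

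A second line of work concerns Bayesian mixtures. Step 2 of our proof is the argument of Solomonoff (1978), extended to general alphabets by Hutter (2001), and its one-step inequality is a weak form of Pinsker's. We include both proofs and claim no novelty for them. What we add is the reduction of approximate MDL to this argument through the mixtures $\mu+r_\nu\nu$, which we have not seen elsewhere.

Finally, other averages of models have served related purposes. Averaging a candidate density with the true one is a familiar device in maximum-likelihood theory (Birgé and Massart, 1993; van de Geer, 1993). Milovanov (2024), following Vovk (1987), averages the conditional distributions of two measures with fixed equal weights to analyze exact universal MDL for $\lambda>2$. Cohen et al. (2022) control the top-ranked models of a posterior through mixtures of those models, whose membership changes with the history. Our mixtures have two fixed components, so Solomonoff's argument applies unchanged.

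## 2 Preliminaries: sequential prediction and weighted model classes

Let $\mathcal X$ be a finite alphabet and let $\epsilon$ be the empty string. For a finite measure $\eta$ on $\mathcal X^\infty$ and a string $x$, let $\eta(x)$ be the mass of the sequences that begin with $x$. If $\eta(x)>0$, then

$$\eta(a\mid x):=\frac{\eta(xa)}{\eta(x)},\qquad a\in\mathcal X,$$

is a probability distribution, whatever the total mass of $\eta$.

**Definition 2.1** (Weighted Model Class). A *weighted model class* $(\mathcal X,\mathcal M,w)$ consists of a finite alphabet, a countable set of probability measures on $\mathcal X^\infty$, and weights $w_\nu>0$ with $\sum_{\nu\in\mathcal M}w_\nu\le1$.

**Cumulative expected squared prediction error.** Fix $\mu\in\mathcal M$, draw $X_1X_2\cdots\sim\mu$, and write $X_{<t}:=X_1\cdots X_{t-1}$. Only histories with $\mu(x)>0$ affect the error, and we restrict attention to them. At such a history $\mu$ has a finite score, so every admissible $\nu$ has $\nu(x)>0$. Define

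$$\Delta_\eta(x):=\sum_{a\in\mathcal X}\big(\eta(a\mid x)-\mu(a\mid x)\big)^2,\qquad S_\infty(\mu,\tilde\rho^+):=\sum_{t\ge1}\mathbb E_\mu\big[\Delta_{\tilde\rho_t^+}(X_{<t})\big].$$

We use the convention $0\ln0=0$.

## 3 Prediction guarantees from two-model mixtures

This section states the results and explains the ideas. Appendix A contains the complete proofs.

**Approximation robustness: the upper bound.**

**Theorem 3.1** (Robustness under Additive Approximation). *Let $(\mathcal X,\mathcal M,w)$ be a weighted model class, $\mu\in\mathcal M$, $C\ge0$, and $\lambda\ge1$. Every approximate MDL predictor $\tilde\rho^+$ with slack $C$ satisfies*

$$S_\infty(\mu,\tilde\rho^+)\;\le\;8\sum_{\nu\ne\mu}\ln(1+r_\nu)\;\le\;8\lambda\,2^{C/\lambda}\big(w_\mu^{-1}-1\big).$$

*The first inequality holds for every $\lambda>0$.*

**Proof idea of Theorem 3.1.** A model $\nu$ can be selected only when $r_\nu\nu(x)\ge\mu(x)$. At such a history, the prediction of the mixture $\mu+r_\nu\nu$ lies at least halfway along the segment from $\mu(\cdot\mid x)$ to $\nu(\cdot\mid x)$. So the squared error of $\nu$ is at most four times that of the mixture. The mixture's total error telescopes to at most $2\ln(1+r_\nu)$, and we sum over $\nu$. See Appendix A.1.

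**Remark 3.1** (The Constant). Distributions $p,q$ on $\mathcal X$ satisfy the standard inequality $\sum_a(p_a-q_a)^2\le\sum_ap_a\ln(p_a/q_a)$ (Poland and Hutter, 2005, Lemma 6). Using it in place of our weaker inequality (4) replaces 8 by 4. For exact MDL with $\lambda=1$, the bound then becomes $4(w_\mu^{-1}-1)$. For classes of measures, this improves the $21w_\mu^{-1}$ of Poland and Hutter, whose result also covers semimeasures.

**Sharpness for every prior.** Li et al. (2026, Proposition 3.1) show that the order $\lambda2^{C/\lambda}w_\mu^{-1}$ is nearly attained for a suitably chosen prior. The logarithmic sum in Theorem 3.1 is attained, up to a constant, for each prior.

**Proposition 3.1** (Matching Lower Bound). *Let $\lambda>0$ and $C\ge0$. Let $w_0,w_1,\ldots$ be a finite or infinite sequence of positive weights with sum at most $1$. There exist distinct measures $\mu=\nu_0,\nu_1,\ldots$ on $\{0,1\}^\infty$ carrying these weights, and an approximate MDL predictor with slack $C$, such that*

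$$S_\infty(\mu,\tilde\rho^+)\ge\frac12\sum_{\nu\ne\mu}\ln(1+r_\nu).$$

**Proof idea of Proposition 3.1.** A model with $r_\nu\ge1$ can make about $1+\ln r_\nu$ errors of constant size before it ceases to be admissible. A model with $r_\nu<1$ can become admissible with probability $r_\nu$ and then make one such error. See Appendix A.2.

**Corollary 3.1** (Regularization Threshold of a Prior). *Fix $\lambda>0$, $C\ge0$, and weights $(w_i)$ as above. The error is finite for every class with these weights, every true environment in it, and every approximate MDL predictor if and only if $\sum_iw_i^\lambda<\infty$.*

Indeed, both conditions hold when there are finitely many weights. Otherwise $w_i\to0$, so $\sum_\nu\ln(1+r_\nu)$ converges exactly when $\sum_iw_i^\lambda$ does, and Theorem 3.1 and Proposition 3.1 apply. Summability conditions of this form also appear in the density-estimation theory of Barron and Cover (1991).

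## 4 Conclusion

The error of approximate MDL is bounded, history by history, by four times the summed errors of a fixed family of two-model Bayesian mixtures. The guarantee for approximate MDL, and with it the guarantee for exact MDL, therefore follows from Solomonoff's telescoping sum. The slack and the regularization parameter enter only through the mixing weights $r_\nu$. The hypothesis $\lambda\ge1$ is used once, to sum the resulting logarithms.

## A Proofs for additive MDL approximation: the upper bound and its sharpness

### A.1 Proof of Theorem 3.1

For each $\nu\ne\mu$, define the finite measure $\xi_\nu:=\mu+r_\nu\nu$.

**Step 1: Compare an admissible model with its mixture.** Suppose that $\nu\neq\mu$ is admissible at $x$. Then $L_{\lambda,w}(\nu;x)\le L_{\lambda,w}(\mu;x)+C$ by (1), which by (2) says that $r_\nu\nu(x)\ge\mu(x)$. Hence the fraction in the identity

$$\xi_\nu(a\mid x)-\mu(a\mid x)=\frac{r_\nu\nu(x)}{\mu(x)+r_\nu\nu(x)}\,\big(\nu(a\mid x)-\mu(a\mid x)\big)$$

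is at least $1/2$, and so $\Delta_\nu(x)\le4\Delta_{\xi_\nu}(x)$. Selecting $\mu$ incurs no error. Therefore, whichever admissible model is selected,

$$\Delta_{\tilde\rho_t^+}(X_{<t})\le4\sum_{\nu\ne\mu}\Delta_{\xi_\nu}(X_{<t}). \tag{3}$$

**Step 2: Telescope the error of each mixture.** For $u\in[0,1]$ and $v\in(0,1]$,

$$u\ln\frac uv-u+v=\int_v^u\frac{u-s}{s}\,ds\;\ge\;\int_v^u(u-s)\,ds=\frac{(u-v)^2}{2}. \tag{4}$$

Take $u=\mu(a\mid x)$ and $v=\xi_\nu(a\mid x)$, and sum over $a$. Symbols with $v=0$ also have $u=0$ and can be omitted. The terms $-u+v$ sum to zero, so averaging over $x=X_{<t}$ gives

$$\mathbb E_\mu\big[\Delta_{\xi_\nu}(X_{<t})\big]\le2\,\mathbb E_\mu\ln\frac{\mu(X_t\mid X_{<t})}{\xi_\nu(X_t\mid X_{<t})}.$$

Now sum over $t\le T$. The conditional probabilities multiply out, and since $\xi_\nu\ge\mu$ and $\xi_\nu(\epsilon)=1+r_\nu$,

$$\sum_{t=1}^T\mathbb E_\mu\big[\Delta_{\xi_\nu}(X_{<t})\big]\le2\,\mathbb E_\mu\ln\frac{\mu(X_{1:T})\,\xi_\nu(\epsilon)}{\xi_\nu(X_{1:T})}\le2\ln(1+r_\nu). \tag{5}$$

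**Step 3: Sum over the models.** All errors are nonnegative, so the sums over $t$ and $\nu$ may be interchanged. Thus (3) and (5) give $S_\infty(\mu,\tilde\rho^+)\le8\sum_{\nu\ne\mu}\ln(1+r_\nu)$ for every $\lambda>0$. If $\lambda\ge1$, then $1+r\le(1+r^{1/\lambda})^\lambda\le\exp(\lambda r^{1/\lambda})$ for all $r\ge0$. Hence

$$\sum_{\nu\ne\mu}\ln(1+r_\nu)\le\lambda\sum_{\nu\ne\mu}r_\nu^{1/\lambda}=\lambda\,2^{C/\lambda}\sum_{\nu\ne\mu}\frac{w_\nu}{w_\mu}\le\lambda\,2^{C/\lambda}\big(w_\mu^{-1}-1\big).\qquad\square$$

### A.2 Proof of Proposition 3.1

For $i\ge1$, put $r_i:=2^C(w_i/w_0)^\lambda$. Every measure we construct has independent bits. Each time step has at most one *owner* $i\ge1$, and at that step all models other than $\nu_i$ use the same distribution as $\mu$. At steps without an owner, every model emits $0$.

Write $z_i(x):=r_i\nu_i(x)/\mu(x)$. This quantity starts at $r_i$ and changes only at steps owned by $i$. By (1), $\nu_i$ is admissible at $x$ whenever

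$$z_i(x)\ge1\qquad\text{and}\qquad z_i(x)\ge z_k(x)\ \text{ for all }k\ge1. \tag{6}$$

Where no selection is prescribed below, the predictor takes an exact minimizer. One exists because either the class is finite or $w_k^\lambda\nu_k(x)\to0$ as $k\to\infty$.

**Step 1: Models with $r_i\ge1$.** This part adapts the cyclic construction of Li et al. (2026, Proposition 3.1) to unequal weights. Since the weights are summable, only finitely many pairs of integers $i\ge1$, $j\ge0$ satisfy $r_i3^{-j}\ge1$. List these pairs in nonincreasing order of the value $r_i3^{-j}$, and assign them the first time steps in that order. The step of $(i,j)$ is owned by $i$. At this step, $\mu$ emits $0$ surely, $\nu_i$ emits $0$ with probability $1/3$, and the predictor selects $\nu_i$.

Just before this step, $z_i=r_i3^{-j}\ge1$. Every other $z_k$ is either the value of a later pair or less than $1$. So (6) holds, and the error is $2(2/3)^2=8/9$.

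If $i$ owns $n\ge1$ such steps, then $r_i<3^n$, and hence $1+r_i\le4^n$. Its contribution to the error is therefore

$$\frac{8n}{9}\ge n\ln2\ge\frac12\ln(1+r_i).$$

At the end of this phase, every $z_k$ is less than $1$.

**Step 2: Models with $r_i<1$.** Give each such $i$, in turn, the next two time steps. The model $\nu_i$ emits $1$ surely at both. The environment $\mu$ emits $1$ with probability $r_i$ at the first step and $0$ surely at the second. Thus $z_i=0$ afterwards, and every $z_k$ is less than $1$ at the start of each such pair of steps.

With probability $r_i$, the first bit is $1$, which makes $z_i=1$. In that event (6) holds, and the predictor selects $\nu_i$ at the second step, with error $2$. The expected contribution of $i$ is $2r_i\ge\frac12\ln(1+r_i)$.

Each $\nu_i$ with $i\ge1$ owns a step at which it differs from every other model, so the measures are distinct. Adding the contributions over all $i\ge1$ proves the proposition. $\square$
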